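# The Price of Misspecification for Constant Regret in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear Markov decision process (MDP) with dimension $d$, horizon $H$, $A$ actions and minimal suboptimality gap $\Delta$. Its total regret over infinitely many episodes is known to stay bounded when the misspecification $\zeta$ is below $\tilde O(\Delta/(\sqrt dH^2))$. We study what happens above that level. Constant regret is achievable if and only if $\eta=H\zeta/\Delta$ is at most of constant order, whatever the dimension. In this range we achieve total regret $\exp(\tilde O(1+\Psi))$, where
$$\Psi=d\eta^2+\min\{(dH^2\eta^2)^{1/3},\ d,\ \log A\}.$$
The exponent is optimal up to logarithmic factors for all $d$ and $H$ when $A$ is polynomial, and for every $A$ when $d\ge H^{7\log_2H}$. In particular, there is a stretched-exponential phase with sharp exponent $2/3$, and it occurs only with many actions. With polynomially many actions, polynomial regret survives $H$ times more misspecification than was known.

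## 1 Introduction

An agent that masters a task should eventually stop making mistakes, even if its model is only approximately right. Zhang, Fan, He and Gu (2024) proved a guarantee of this kind for misspecified linear MDPs. With high probability, their algorithm has total regret $\tilde O(d^3H^5/\Delta)$ over any number of episodes, provided that $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$.

This condition has three sources. A transition error $\zeta$ moves a value by $H\zeta$. Extrapolation from data multiplies that error by $\sqrt d$. Dynamic programming then adds it up over $H$ stages. Bandit lower bounds explain the first two factors. They do not explain the third, because a gap might let the learner remove its errors before they accumulate. Nor do they say how well an MDP can be learned once the condition fails. We therefore ask:

> *How much misspecification is compatible with constant regret, and how large must the constant be?*

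Our contributions are the following.

- **The limit of constant regret.** The minimax total regret is finite when $\zeta\le c\Delta/H$ and infinite when $\zeta\ge8\Delta/H$. This enlarges the known range by a factor of $\sqrt dH$.
- **The growth law.** With unrestricted actions and $d\ge H^{7\log_2H}$, there are three phases. Regret is polynomial up to $\zeta\approx\Delta/(\sqrt dH^2)$. It is $\exp(\tilde\Theta((\sqrt dH^2\zeta/\Delta)^{2/3}))$ up to $\zeta\approx\Delta/\sqrt{dH}$. It is $\exp(\tilde\Theta(dH^2\zeta^2/\Delta^2))$ up to $\zeta\approx\Delta/H$.
- **The role of the action set.** Regret $A^2\,\mathrm{poly}(d,H,1/\Delta)$ is achievable up to $\zeta=\tilde O(\Delta/(\sqrt dH))$. This level is optimal up to logarithmic factors, even for two actions.

**Notation.** Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\iota=\log(dH/\Delta)$. The symbol $O$ hides absolute constants, and $\tilde O,\tilde\Theta$ also hide powers of $\iota$. The norm $\|\cdot\|_{\rm TV}$ is the total mass of the absolute value of a signed measure.

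## 2 Related Work

| Result | Tolerated $\zeta$ | Regret over $K$ episodes |
|---|---|---|
| He et al. (2021); Zhang et al. (2026) | $0$ | polylogarithmic in $K$ |
| Papini et al. (2021) | $0$, with feature diversity | constant |
| Zhang et al. (2024) | $\tilde O(\Delta/(\sqrt dH^2))$ | $\tilde O(d^3H^5/\Delta)$ |
| Theorem 5.2(b), $p=1$ | $\tilde O(\Delta/(\sqrt dH))$ | $A^2\,\mathrm{poly}(d,H,1/\Delta)$ |
| Theorem 5.1 | $c\Delta/H$ | $\exp(\tilde O(1+\Psi))$ |

*Table 1: Gap-dependent guarantees for linear MDPs.*

**Gap-dependent regret.** Table 1 lists the closest results. Zhang et al. (2023) identified the scale $\Delta/\sqrt d$ for misspecified contextual bandits, and Du et al. (2020b) did so for deterministic systems. Du et al. (2019) used a gap to replace bootstrapping by rollouts, under a low-variance assumption. Our first algorithm borrows this use of rollouts without that assumption.

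**Misspecification.** Jin et al. (2020) introduced the model. Zanette et al. (2020) and Vial et al. (2022) studied gap-free guarantees, which contain a term linear in $K$. Du et al. (2020a) and Lattimore et al. (2020) hid a good action among nearly orthogonal features. Theorem 5.3(a) is a direct adaptation of their construction.

Wang et al. (2021) proved an exponential lower bound for linear $Q^*$ with a gap, using dynamics that rarely reach the last stage. We use this leakage idea. Their transitions are far from low rank, so our setting needs a different instance.

**Techniques.** Separating known from unknown pairs goes back to Kearns and Singh (2002); see Szita and Szepesvári (2011) for the misspecified case. Trading size for approximation quality through tensor powers follows Barvinok (2014). Our regression is a Scheffé-type test (Devroye and Lugosi, 2001), and our analysis of deleted data is a compression argument (Littlestone and Warmuth, 1986).

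Our second algorithm is related to doubly robust evaluation (Jiang and Li, 2016) and to the short importance-weighted windows of Dann et al. (2021). Our main lower bound uses the restriction of polynomials to lines, as in interactive proofs (Goldwasser et al., 2008).

## 3 Preliminaries

An episodic MDP has a countable state space, at most $A$ actions, horizon $H$, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $P_h$. We write $P_hV(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}V(s')$. The optimal values are $Q_h^*$ and $V_h^*$, and the gaps are $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$.

**Assumption 3.1 ($\zeta$-approximate linear MDP; Jin et al., 2020).** For a known map $\phi$ with $\|\phi(s,a)\|\le1$, there are vectors $\theta_h\in\mathbb R^d$ and $\mathbb R^d$-valued measures $\mu_h$ such that, for all $h,s,a$,
$$\|P_h(\cdot|s,a)-\langle\phi(s,a),\mu_h\rangle\|_{\rm TV}\le\zeta,\qquad|r_h(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\zeta .$$
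Moreover, $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$.

**Assumption 3.2 (Minimal gap).** Every nonzero $\Delta_h(s,a)$ is at least $\Delta$. As in Zhang et al. (2024), ties are allowed.

Throughout, $d\ge6$, $H\ge32$, $A\ge2$ and $0<\Delta\le1$. In episode $k$, an adversary who has seen the earlier episodes chooses $s_1^k$. The learner then chooses a deterministic, possibly history-dependent policy $\pi^k$, and may use fresh randomness to do so. The regret is
$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Definition 3.3 (Minimax constant regret).** Let $\mathfrak R=\mathfrak R(d,H,A,\Delta,\zeta)$ be the infimum of all $R$ for which some learner, given these parameters, has $\sup_K\mathrm{Regret}(K)\le R$ with probability at least $3/4$. This must hold against every adversary on every MDP satisfying both assumptions.

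For an integer $p\ge1$, set
$$\eta=H\zeta/\Delta,\qquad\eta_p=\eta\sqrt{1+d\iota/p}.$$

## 4 Proposed Algorithms

Let $C_0$ be a large absolute constant and $c_0=1/(4000C_0)$. Fix $p$ with $\eta_p\le c_0$ and a confidence level $\delta\le1/4$.

If $\zeta<c_0(\Delta/(dH))^3$, we raise $\zeta$ to this value. Then $\eta_p\le c_0/H$, so the bounds below are unaffected, and we always have $\log(1/\zeta)=O(\iota)$. Put
$$\alpha=C_0\sqrt{1+d\iota/p},\qquad\epsilon=35\alpha\zeta,\qquad\kappa=\frac{\Delta}{16H}.$$
These choices give $\epsilon\le\kappa/6$.

Each stage $h$ keeps a *store* $S_h$ of samples, initially empty. The store marks some pairs $(s,a)$ as *known*. The subroutine $\mathrm{Fit}(S_h;y_i)$ regresses labels $y_i$ on the stored pairs, with accuracy $\epsilon$ at known pairs. Section 4.3 defines these objects, together with the rounded features $x(s,a)\in\mathcal X$, the finite sets $\mathcal W,\mathcal U$, the tests $\psi_u$ and the counts $N_u$. Below, $C_1$ is a sufficiently large absolute constant.

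### 4.1 Main algorithm: Block-LSVI

Cut $[H]$ into $J=\lceil H/L\rceil$ consecutive blocks of length at most $L=\min\{H,\lfloor\kappa/\epsilon\rfloor\}$. Let $n=\lceil e^{C_1(p+J)\iota}\log(1/\delta)\rceil$. The function $\hat Q_h$ estimates $Q_h^*$. The function $\hat W_h$ estimates the largest probability of reaching an unknown pair within the block.

**Algorithm 1 (Block-LSVI).** In each episode:

1. **Plan.** For $h=H,\dots,1$:
   - If $h$ ends a block, set $\hat Q_h=H\,\mathrm{Fit}(S_h;G_i/H)$ and $\hat W_h=0$, where $G_i$ is the stored return.
   - Otherwise, with $s_i'$ the stored next state, set
   $$\hat Q_h=H\,\mathrm{Fit}\Big(S_h;\tfrac1H\big(r_i+\max_a\hat Q_{h+1}(s_i',a)\big)\Big),\qquad\hat W_h=\mathrm{Fit}\big(S_h;\max_a\hat W_{h+1}(s_i',a)\big).$$
   - Clip $\hat Q_h$ to $[0,H-h+1]$ and $\hat W_h$ to $[0,1]$. Reset $\hat W_h=1$ at unknown pairs.
2. **Act.** Each block starts in *exploit mode*, which is greedy for $\hat Q_h$. At the first state with $\max_a\hat W_h(s_h,a)>2\kappa$, switch to *search mode*, which is greedy for $\hat W_h$, until the block ends.
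3. **Record.** Add every unknown pair played to its store, with its reward, next state and return $G=\sum_{h'\ge h}r_{h'}$. *Flag* the sample if a later block searched.
4. **Purge.** At each block end $h$, repeat the following while possible. Find $u\in\mathcal U$ with $N_u(S_h)\ge n$ such that more than a $\zeta/H$ fraction of the samples with $\psi_u(x_i)\ne0$ are flagged. Delete all samples with $\psi_u(x_i)\ne0$.

### 4.2 Few actions: Residual-PE

Let $\mathcal A(s)$ contain the first action for each value of $x(s,\cdot)$. Then $|\mathcal A(s)|\le A':=\min\{A,|\mathcal X|\}$. Let $\Pi$ consist of the policies that are greedy for $\langle x,w_h\rangle$ with $(w_h)\in\mathcal W^H$, breaking ties toward the first action. Let $n=\lceil A'^2e^{C_1p\iota}\log(1/\delta)\rceil$.

A sample now contains two steps, $(s_i,a_i,r_i,s_i',a_i',r_i',s_i'')$, with $a_i'$ uniform on $\mathcal A(s_i')$. At stage $H$ it contains one.

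**Algorithm 2 (Residual-PE).** In each episode:

1. **Evaluate.** For every $\pi\in\Pi$ and $\sigma\in\{0,1\}$, put $\beta=(1-\sigma)/H$, $v_{H+1}=0$ and $c_H=0$. For $h=H,\dots,1$, compute
$$g_h=3\,\mathrm{Fit}\big(S_h;(\beta r_i+v_{h+1}(s_i'))/3\big).$$
If $h<H$, also compute $c_h=3\epsilon\,\mathrm{Fit}(S_h;y_i/(3\epsilon))$, where
$$y_i=|\mathcal A(s_i')|\;\mathbf 1\big[a_i'=\pi_{h+1}(s_i'),\ (s_i',a_i')\text{ is known at }h+1\big]\,\big(\beta r_i'+v_{h+2}(s_i'')-g_{h+1}(s_i',a_i')\big).$$
Set $\hat F_h^{\pi,\sigma}=g_h+c_h$ at known pairs and $\hat F_h^{\pi,\sigma}=\sigma$ elsewhere. Set $v_h(s)=\hat F_h^{\pi,\sigma}(s,\pi_h(s))$.
2. **Exploit.** While $\max_{a,\pi}\hat F_h^{\pi,1}(s_h,a)\le2\kappa$, play an action maximizing $\max_\pi\hat F_h^{\pi,0}(s_h,a)$.
3. **Search.** When that test first fails, take $(a,\pi)$ maximizing $\hat F_h^{\pi,1}(s_h,a)$. Play $a$ and then follow $\pi$. At the first unknown pair, collect a sample, store it, and finish the episode arbitrarily.

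### 4.3 Subroutine: Fit

Round $\phi(s,a)$ to a point $x(s,a)$ of a $(\zeta/\sqrt d)$-net $\mathcal X$ of the unit ball. Let $\mathcal W\ni0$ be a $\zeta$-net of the ball of radius $\sqrt d$. Both nets lie in their balls and have at most $(3\sqrt d/\zeta)^d$ points. Put $\mathcal U=\mathcal W-\mathcal W$.

The tensors $x^{\otimes p}$ lie in the space of symmetric tensors, which has dimension $D=\binom{d+p-1}{p}$. On that space define
$$\lambda=(8\zeta/\sqrt d)^{2p},\qquad\Lambda(S)=\lambda I+\frac\lambda n\sum_{i\in S}x_i^{\otimes p}(x_i^{\otimes p})^\top .$$
A pair is **known** if $\|x(s,a)^{\otimes p}\|_{\Lambda(S)^{-1}}\le1$.

For $u\in\mathcal U$, let
$$\psi_u(x)=\mathrm{sgn}\langle x,u\rangle\cdot\mathbf 1\big[|\langle x,u\rangle|>16\zeta\big],\qquad N_u(S)=\sum_{i\in S}|\psi_u(x_i)|.$$
A vector $w\in\mathcal W$ *passes* if
$$\Big|\sum_{i\in S}\psi_u(x_i)\big(y_i-\langle x_i,w\rangle\big)\Big|\le8\zeta N_u(S)\quad\text{for all }u\in\mathcal U\text{ with }N_u(S)\ge n.$$
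$\mathrm{Fit}(S;y_i)$ returns $\langle x(\cdot,\cdot),w\rangle$ for a passing $w$, or zero if none passes.

## 5 Constant Regret Guarantees

**Theorem 5.1.** Let $\Psi=d\eta^2+\min\{(dH^2\eta^2)^{1/3},d,\log A\}$. There are absolute constants $c,C>0$ such that:

1. If $\eta\ge8$, then $\mathfrak R=\infty$.
2. If $\eta\le c$, then $\mathfrak R\le\exp(C\iota^2(1+\Psi))$.
3. If $d\ge H^{7\log_2H}$ or $d\eta^2\ge\min\{H,\log A\}$, then $\mathfrak R\ge\frac{\Delta}{32H}\exp(\Psi/1024)$.

The theorem follows from the next two results.

**Theorem 5.2 (Upper bounds).** Suppose $\eta_p\le c_0$. Each bound below holds with probability at least $1-\delta$, simultaneously for all $K$.

(a) Block-LSVI has $\mathrm{Regret}(K)\le\exp\big(O(\iota(p+H\eta_p))\big)\log(1/\delta)$.

(b) Residual-PE has $\mathrm{Regret}(K)\le\min\{A,e^{O(d\iota)}\}^2\,e^{O(p\iota)}\log(1/\delta)$.

**Theorem 5.3 (Lower bounds).**

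(a) $\mathfrak R\ge\frac\Delta4\exp(d\eta^2/512)$. If $\eta\ge8$, then $\mathfrak R=\infty$.

(b) If $d\ge H^{7\log_2H}$, then $\mathfrak R\ge\frac\Delta{32H}\exp\big(\frac1{50}\min\{(dH^2\eta^2)^{1/3},H,\log A\}\big)$.

(c) If $d\ge H^4$, then $\mathfrak R\ge\frac\Delta{32H}\exp\big(\frac1{200}\min\{\eta\sqrt{dH},H,\log A\}\big)$.

Part (a) uses i.i.d. initial states. Parts (b) and (c) use a fixed initial state.

**Remark 5.4.** When $\log A=O(\iota)$, Theorems 5.2(b) and 5.3(a) match for all $d$ and $H$, up to logarithmic factors in the exponent. Larger action sets make the problem much harder. At $\zeta=\tilde\Theta(\Delta/(\sqrt dH))$, regret $A^2\,\mathrm{poly}(d,H,1/\Delta)$ is achievable. Yet by (c), any bound independent of $A$ is at least $\exp(\tilde\Theta(\sqrt H))$, already for $d=H^4$.

**Remark 5.5.** Robustness must be paid for in advance. The proof of Theorem 5.3(a) shows that a learner with finite regret throughout the class pays the stated amount on an *exactly* linear MDP. Hence no single learner attains the law for all $\zeta$ at once.

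## 6 Technical Challenges and Proof Techniques

### 6.1 Challenge 1: Resetting the error at polynomial cost

Degree-$p$ tensors reduce the one-step value error to about $\eta_p\Delta$, at a cost of $e^{\tilde O(p)}$ samples. Value iteration therefore stays within the gap for about $1/\eta_p$ stages.

Rollouts of optimal actions reset the error, but later exploration contaminates them. Discarding only the contaminated rollouts would introduce selection bias. Recollecting the whole store would cost a factor $e^{\tilde O(p)}$ *per block*, which would cancel the benefit of the tensors.

**Our approach: purging by regions.** We delete a region of feature space only when a noticeable fraction of its samples is flagged. Each later search then pays for polynomially many deletions, independently of $p$. Deletions are large and have short descriptions, so a union bound controls their selection bias.

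The two costs thus add in the exponent, giving $p+H\eta\sqrt{d/p}$. Balancing them yields $p=(dH^2\eta^2)^{1/3}$.

### 6.2 Challenge 2: Avoiding accumulation with few actions

Every backup leaves a regression residual of size $\epsilon$, in units of $H$. These residuals would add up to $H\epsilon$.

**Our approach: backing up the residual.** Under Assumption 3.1, the error of a backup is proportional to the size of the function backed up. The expected next-stage residual can therefore be estimated to within $O(\epsilon^2)$, using one importance-weighted step. Adding it back leaves total error $O(\epsilon+H\epsilon^2)=O(\epsilon)$.

### 6.3 Challenge 3: Preserving the gap in a hard instance

We want a secret action to collect many tiny hidden bonuses, so that their sum is what makes it optimal. Each state holds a claim about the secret, and only true claims allow the bonus. With low-rank dynamics, a false claim sometimes turns true. The probability of this depends slightly on the action, which creates tiny nonzero gaps and violates Assumption 3.2.

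**Our approach: cancelling the soundness error.** The secret is a polynomial, and claims are checked along lines. A rarely visited auxiliary state has an optimal value that cancels these accidental agreements exactly. Its transition rules do not depend on the secret, so visiting it reveals nothing.

## 7 Conclusions and Limitations

Constant regret tolerates misspecification of order $\Delta/H$, and no more. Its cost has an extrapolation term $d\eta^2$ and an accumulation term $(dH^2\eta^2)^{1/3}$. The second is capped by $\log A$.

**Limitations.**

- The exponents match only up to a factor $O(\iota^2)$.
- The matching lower bound in the $2/3$ phase needs dimension quasi-polynomial in $H$. For polynomial $d\ge H^4$ and unrestricted actions, the exponent in that phase lies between $\eta\sqrt{dH}$ and $(dH^2\eta^2)^{1/3}$. We leave its value open.
- Our algorithms are given $\Delta$ and $\zeta$, and they enumerate nets, so they are not computationally efficient. In the range covered by Zhang et al. (2024), their algorithm is efficient, parameter-free and has a better polynomial bound.

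## Appendix A. Proof of Theorem 5.1

Part 1 is contained in Theorem 5.3(a). Write $P=(dH^2\eta^2)^{1/3}$.

For part 2, take $c=c_0/2$ and $p_0=\lceil1+2d\iota\eta^2/c_0^2\rceil$. Every $p\ge p_0$ has $\eta_p\le c_0$. Theorem 5.2(b) gives
$$\log\mathfrak R\le O\big(\iota^2(1+d\eta^2+\min\{d,\log A\})\big).$$
This suffices if $P>d$. If $P\le d$, also apply Theorem 5.2(a) with $p=\max\{p_0,\lceil P\rceil\}$. Since $H\eta=P^{3/2}/\sqrt d$,
$$H\eta_p\le H\eta+H\eta\sqrt{d\iota/p}\le P+P\sqrt\iota .$$
Hence $\log\mathfrak R\le O(\iota^2(1+d\eta^2+P))$. The better of the two bounds proves part 2.

For part 3, note that $d\eta^2\ge H$ implies $P\le d\eta^2$. So if $d\eta^2\ge\min\{H,\log A\}$, then $\Psi\le2d\eta^2$ and Theorem 5.3(a) suffices. Otherwise $P<H$, and we take the larger of the bounds in Theorem 5.3(a) and (b). ∎

## Appendix B. Constant Regret Guarantees for the Algorithms

### B.1 Properties of the subroutine

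The lemmas of this subsection are proved in Appendix C. Put $E=\alpha^{2p}$ and $M=nE/\lambda$, and note that $E/\lambda=e^{O(p\iota)}$.

**Lemma B.1.** A store that receives only unknown pairs holds at most $M$ samples, whatever deletions occur. Its set of known features belongs to a fixed family $\mathfrak K$ with $\log|\mathfrak K|\le e^{O(p\iota)}$.

**Lemma B.2.** Let $g=\beta r_h+P_hV$ with $|\beta|+\|V\|_\infty\le1$. Suppose $|S|\le M$ and
$$\Big|\sum_{i\in S}\psi_u(x_i)\big(y_i-g(s_i,a_i)\big)\Big|\le5\zeta N_u(S)\quad\text{for all }u\in\mathcal U\text{ with }N_u(S)\ge n.\tag{1}$$
Then $|\mathrm{Fit}(S;y_i)-g|\le\epsilon$ at every known pair.

**Lemma B.3.** Let $\mathcal Y$ be a fixed finite family of functions of a sample, each bounded by $B$. With probability at least $1-2H|\mathcal Y||\mathcal U|e^{-\zeta^2n/(8B^2)}$, condition (1) holds at all times, for every store without deletions and every label function in $\mathcal Y$. Here $g$ is the conditional mean of the label given $(s,a)$.

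Both proofs below end with the same observation. The sum of the gaps played in an episode lies in $[0,H^2]$, and its conditional mean is the regret of that episode. By Lemma E.1(b), with probability at least $1-\delta/4$,
$$\sup_K\mathrm{Regret}(K)\le2H^2\big(\#\{\text{episodes with a suboptimal action}\}+\log(4/\delta)\big).\tag{2}$$

### B.2 Proof of Theorem 5.2(a)

**Step 1: Backups inside a block are accurate.** Consider a stage that does not end a block. Its labels lie in $[0,1]$, and each label function is specified by the stage, a vector in $\mathcal W$ and at most one set in $\mathfrak K$. So $\log|\mathcal Y|\le e^{O(p\iota)}$.

By Lemmas B.2 and B.3, with probability at least $1-\delta/4$, every known pair at such a stage satisfies, in every episode,
$$\big|\hat Q_h-r_h-P_h\max_a\hat Q_{h+1}\big|\le H\epsilon,\qquad\big|\hat W_h-P_h\max_a\hat W_{h+1}\big|\le\epsilon.\tag{3}$$
Clipping preserves these bounds because the targets lie in the clipping ranges.

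**Step 2: There are few searches.** Start from $(s,a)$ and act greedily for $\hat W$. By (3) and backward induction, an unknown pair is played within the block with probability at least $\hat W_h(s,a)-L\epsilon$. Each search therefore produces an insertion with conditional probability at least $\kappa$. Exploit mode produces none, because $\hat W=1$ at unknown pairs.

Fix any number of episodes. Let $T_j$ and $I_j$ count the searches and insertions in block $j$, and put $T_{>j}=\sum_{j'>j}T_{j'}$. By Lemma E.1(b), outside a further event of probability $\delta/4$, at all times and for all $j$,
$$\kappa T_j\le2I_j+2\log(4H/\delta).$$

At most $HM$ samples of the block are currently stored. Its last store has received at most $T_{>j}$ flagged samples, and more than a $\zeta/H$ fraction of each purge is flagged. Hence
$$I_j\le HM+(H/\zeta)\,T_{>j}.$$
Since $\log(4H/\delta)\le M$, these inequalities give
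$$T_j+T_{>j}\le\frac{4H}{\kappa\zeta}\,(M+T_{>j}).$$
By induction from $j=J$, the total number of searches is at most $\Gamma n$, where
$$\Gamma=\Big(\frac{8H}{\kappa\zeta}\Big)^J\frac E\lambda=e^{O((p+J)\iota)}.$$
The number $\Gamma$ does not depend on $n$. This step did not use the accuracy of $\hat Q$.

**Step 3: Purging causes little selection bias.** Fix a block end $h$ and number its insertions in order. Let $D_i$ be the sum of the gaps played after stage $h$ in the episode of sample $i$. Define
$$\xi_i=\frac{G_i+D_i-Q_h^*(s_i,a_i)}H=\frac1H\sum_{h'\ge h}\Big(V^*_{h'+1}(s_{h'+1})-P_{h'}V^*_{h'+1}(s_{h'},a_{h'})\Big).$$
The second expression follows by telescoping along that episode. Thus $|\xi_i|\le H$, and $\xi_i$ has mean zero given the history through $(s_i,a_i)$, whatever is played afterwards.

Describe a purge by a pair $(t,u')$, meaning that test $u'$ was used after insertion $t$. For a *fixed* list $\mathcal D$ of such pairs and a fixed $u$, the weights
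$$\omega_i=\psi_u(x_i)\prod_{(t,u')\in\mathcal D:\ t\ge i}\mathbf 1[\psi_{u'}(x_i)=0]$$
are predictable. When $\mathcal D$ is the actual list so far, $\omega_i$ equals $\psi_u(x_i)$ for surviving samples and zero for deleted ones.

Apply Lemma E.1(a) to every $h$, every $u$, and every list of at most $\Gamma$ pairs with $t\le\Gamma n$. The total failure probability is at most
$$2H|\mathcal U|\,(1+\Gamma n|\mathcal U|)^{\Gamma}\,e^{-\zeta^2n/(2H^2)}\le\delta/4$$
when $C_1$ is large.

By Step 2, the store receives at most $\Gamma n$ insertions. Each purge removes at least $n$ samples, so the actual list is among those covered. Thus, at all times,
$$\Big|\sum_{i\in S_h}\psi_u(x_i)\xi_i\Big|\le\zeta N_u(S_h)\quad\text{whenever }N_u(S_h)\ge n.\tag{4}$$

**Step 4: Exploit mode is optimal.** We use induction over episodes. Suppose all earlier exploit actions were optimal. At a block end, unflagged samples then have $D_i=0$, and flagged samples have $D_i\le H^2$. After purging, every $u$ with $N_u(S_h)\ge n$ therefore satisfies
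$$\sum_{i\in S_h}|\psi_u(x_i)|\,D_i/H\le\zeta N_u(S_h).$$
Together with (4), this proves (1) for the labels $G_i/H$ and $g=Q_h^*/H$. By Lemma B.2, $|\hat Q_h-Q_h^*|\le H\epsilon$ at the known pairs of every block end.

Let $l$ be the number of stages from $h$ to the end of its block, inclusive. We claim that
$$|\hat Q_h-Q_h^*|\le H(\hat W_h+2l\epsilon).$$
This is trivial at unknown pairs, and we have just proved it for $l=1$. At a known pair with $l>1$, (3) and induction give
$$|\hat Q_h-Q_h^*|\le H\epsilon+H\big(P_h\max_a\hat W_{h+1}+2(l-1)\epsilon\big)\le H(\hat W_h+2l\epsilon).$$

In exploit mode the right side is at most $4H\kappa=\Delta/4$ for every action. The greedy action has gap at most $\Delta/2$, so it is optimal by Assumption 3.2.

Hence at most $\Gamma n$ episodes contain a suboptimal action. Since $J=O(1+H\eta_p)$, inequality (2) finishes the proof. ∎

### B.3 Proof of Theorem 5.2(b)

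Each label function in Algorithm 2 is specified by $\sigma$, at most two sets in $\mathfrak K$ and a bounded number of vectors in $\mathcal W$. It is bounded by $A'e^{O(\iota)}$. So the event of Lemma B.3 has probability at least $1-\delta/4$, and we work on it.

Fix an episode, $\pi$ and $\sigma$. For a function $f_h$ of pairs, write $\bar f_h(s)=f_h(s,\pi_h(s))$. Define $F_{H+1}=0$ and
$$F_h=\begin{cases}\beta r_h+P_h\bar F_{h+1}&\text{at known pairs,}\\ \sigma&\text{at unknown pairs.}\end{cases}$$
Then $F_h^{\pi,1}$ is the probability of playing an unknown pair. Likewise, $HF_h^{\pi,0}$ is the expected reward collected before that happens. Consequently $F_h\in[0,1]$ and
$$Q_h^\pi-HF_h^{\pi,1}\le HF_h^{\pi,0}\le Q_h^\pi.\tag{5}$$

**Step 1: Evaluation errors do not accumulate.** Define the residual $\varrho_h=\beta r_h+P_hv_{h+1}-g_h$ at known pairs, and $\varrho_h=0$ elsewhere. We prove by backward induction that
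$$|\varrho_h|\le3\epsilon,\qquad|\hat F_h+\varrho_h-F_h|\le3(H-h)\epsilon^2.\tag{6}$$
Since $H\epsilon\le1$, (6) implies
$$|\hat F_h-F_h|\le6\epsilon\le\kappa.\tag{7}$$

We have $\|v_{h+1}\|_\infty\le2$, either by (7) at stage $h+1$ or because $h=H$. Lemma B.2 therefore applies to $(\beta r_h+P_hv_{h+1})/3$ and gives the first bound in (6). The second bound is immediate for $h=H$ and at unknown pairs.

For $h<H$, importance weighting shows that the conditional mean of $y_i$ is $P_h\bar\varrho_{h+1}(s_i,a_i)$. Since $\|\bar\varrho_{h+1}/(3\epsilon)\|_\infty\le1$, Lemma B.2 gives $|c_h-P_h\bar\varrho_{h+1}|\le3\epsilon^2$ at known pairs. At those pairs,
$$\hat F_h+\varrho_h-F_h=P_h\big(v_{h+1}+\bar\varrho_{h+1}-\bar F_{h+1}\big)+\big(c_h-P_h\bar\varrho_{h+1}\big).$$
This completes the induction.

**Step 2: Exploit actions are optimal.** By (8) in Appendix C, $Q_h^*/H$ is within $3\zeta$ of $\langle x,w\rangle$ for some $w\in\mathcal W$. Since $6H\zeta<\Delta$, the class $\Pi$ contains an optimal policy.

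When the algorithm exploits, (7) gives $F_h^{\pi,1}(s_h,a)\le3\kappa$ for all $a$ and $\pi$. By (5) and (7),
$$\big|H\max_\pi\hat F_h^{\pi,0}(s_h,a)-Q_h^*(s_h,a)\big|\le4H\kappa=\Delta/4.$$
So the chosen action is optimal.

**Step 3: There are few searches.** By (7), each search stores a sample with conditional probability at least $\kappa$. At most $HM$ samples are ever stored. By Lemma E.1(b), outside an event of probability $\delta/4$ there are at most $\frac2\kappa(HM+\log(4/\delta))$ searches. Now apply (2). ∎

## Appendix C. Proofs of the Lemmas in Appendix B

**Proof of Lemma B.1.** List the surviving samples in order of insertion. Each was unknown for a store that contained all its surviving predecessors. It is therefore also unknown for those predecessors alone, and adding it to them multiplies $\det\Lambda$ by more than $1+\lambda/n$.

Suppose there are at least $\lceil M\rceil$ survivors. For the first $\lceil M\rceil\le2M$ of them,
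$$2^E\le(1+\lambda/n)^M\le\det(\Lambda/\lambda)\le(1+2E/\lambda)^D.$$
By the lower bound on $\zeta$, this gives $E\le C'Dp(\iota+\log C_0)$, where $C'$ does not depend on $C_0$.

On the other hand, Bernoulli's inequality gives
$$\Big(\frac{1+d\iota/p}{1+d/p}\Big)^p\ge1+(\iota-1)\frac{pd}{p+d}\ge\frac\iota2 .$$
Also $D\le e^p(1+d/p)^p$. Therefore $E\ge(C_0^2/e)^pD\iota/2$, which is a contradiction when $C_0$ is large.

Finally, being known is a half-space condition on $x^{\otimes p}(x^{\otimes p})^\top\in\mathbb R^{D^2}$. Half-spaces there have VC dimension $D^2+1$. Sauer's lemma gives $|\mathfrak K|\le(|\mathcal X|+1)^{D^2+1}$, and $D\le E$. ∎

**Proof of Lemma B.2.** The vector $\beta\theta_h+\int V\,d\mu_h$ has norm at most $\sqrt d$, and its inner product with $\phi$ is within $\zeta$ of $g$. Rounding $\phi$ and rounding this vector each add at most $\zeta$. So some $w^*\in\mathcal W$ satisfies
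$$|g-\langle x,w^*\rangle|\le3\zeta\quad\text{everywhere}.\tag{8}$$

By (1), $w^*$ passes. Let $w$ be the vector returned, and put $u=w-w^*$. If $N_u(S)\ge n$, subtracting the two passing conditions gives
$$16\zeta N_u(S)<\sum_{i\in S}\psi_u(x_i)\langle x_i,u\rangle\le16\zeta N_u(S),$$
which is impossible. So fewer than $n$ samples have $|\langle x_i,u\rangle|>16\zeta$.

Now $\|u\|\le2\sqrt d$ and $\lambda(2\sqrt d)^{2p}=(16\zeta)^{2p}$. For a known feature $x$, Cauchy–Schwarz gives
$$\langle x,u\rangle^{2p}\le\|u^{\otimes p}\|_\Lambda^2=\lambda\|u\|^{2p}+\frac\lambda n\sum_{i\in S}\langle x_i,u\rangle^{2p}\le(E+2)(16\zeta)^{2p}.$$
Hence $|\langle x,u\rangle|\le32\alpha\zeta$. Combining this with (8) proves the lemma. ∎

**Proof of Lemma B.3.** Whether a pair is stored is determined before the rest of its sample is drawn. So for a fixed label function and a fixed $u$, the weights $\psi_u(x_i)$ are predictable. The centered labels are martingale differences bounded by $2B$. Apply Lemma E.1(a) and a union bound. ∎

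## Appendix D. Proof of Theorem 5.3

All instances contain two absorbing states, $\top$ and $\bot$, and only $\top$ pays reward. We write $\delta_s$ for the point mass at $s$.

### D.1 Proof of part (a)

Let $N=\lfloor e^{d\eta^2/512}\rfloor$. By Lemma E.2, there are unit vectors $u_1,\dots,u_N$ orthogonal to the basis vectors $e_1,e_2,e_3$, with $|\langle u_i,u_j\rangle|\le\eta/8$ for $i\ne j$. If $\eta\ge8$, we may instead take all $u_i$ equal and $N$ arbitrary.

The initial state is uniform on $[N]$. Put $\omega=\Delta/(H-1)$ and fix $b\in\{0,\dots,N\}$. At stage 1 in state $i$, the *safe* action reaches $\top$ with probability $\omega$. The *risky* action does so with probability $2\omega\mathbf 1[i=b]$. All other transitions from $[N]$, at any stage, go to $\bot$. The state $\top$ pays 1 at every stage. Every nonzero gap equals $\Delta$.

Use the features
$$\phi(i,\text{safe})=e_1,\quad\phi(i,\text{risky})=\frac{e_2+u_i}{\sqrt2},\quad\phi(\bot,\cdot)=\frac{e_2}{\sqrt2},\quad\phi(\top,\cdot)=e_3.$$
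Replace $\mathbf 1[i=b]$ by $\langle u_i,u_b\rangle$, with $u_0=0$. This gives a linear kernel with error at most $4\omega\cdot\eta/8\le\zeta$. For $\|V\|_\infty\le1$, its measures satisfy $\|\int V\,d\mu_h\|^2\le4+32\omega^2\le d$. The instance $b=0$ is exactly linear.

Suppose a learner has total regret below $N\Delta/2$ on instance 0 with probability at least $3/4$. On that event it tries the risky action in fewer than $N/2$ states. So for some $b\ge1$, it never tries the risky action in state $b$ with probability at least $3/8$.

That event has the same probability on instance $b$, where it almost surely entails infinite regret. Hence $\mathfrak R\ge N\Delta/2$, which proves both claims. ∎

### D.2 From exit games to linear MDPs

In parts (b) and (c), let $p$ denote the exponent in the claimed bound. By part (a), $\mathfrak R\ge\Delta/4$. We may therefore assume $e^p>8H$, so that $p>5$. Put
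$$N=\lfloor e^p\rfloor,\qquad q=3p/H.$$

An *exit game* has a finite state set $\mathcal Z$. Its actions are a set $\mathcal B$ of $N$ secrets and one further action, *quit*; note that $N+1\le A$. Each action leads at random either to a state in $\mathcal Z$ or to an exit with payoff in $[-2,2]$. The exit probability is always at least $q$.

The rules depend on the true secret $b\in\mathcal B$ in only one way. A fixed set of pairs $(z,a)$ with $a\in\mathcal B$ has a *bonus exit*, of probability $q$ and payoff $2\cdot\mathbf 1[a=b]$.

The game has *margin* $\gamma$ if, for every $b$, some $v_b:\mathcal Z\to[-2,2]$ solves its Bellman optimality equation and has two properties:

- every action either attains $v_b(z)$ or falls short by at least $\gamma$;
- at a fixed state $z_0$, only the action $b$ attains $v_b(z_0)$.

**Lemma D.1.** Suppose an exit game with margin $\gamma$ satisfies
$$d\ge6(|\mathcal Z|+2),\qquad\gamma H\ge8,\qquad8q\sqrt{8p/d}\le\gamma\eta .$$
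Then $\mathfrak R\ge\Delta e^p/(8H)$.

*Proof.* **The MDP.** Let $\mathcal S=\mathcal Z\cup\{\top,\bot\}$, $T=\lfloor H/2\rfloor$ and $\omega=\Delta/(\gamma(H-T))\le1/4$. The state $\top$ pays 1 at stages $h>T$. Implement an exit with payoff $t$ by moving to $\top$ with probability $\omega(t+2)$, and to $\bot$ otherwise.

Episodes start at $z_0$, and stages $h<T$ follow the game. At stage $T$, every action at $z$ exits with payoff $v_b(z)$. After stage $T$, game states move to $\bot$. Backward induction gives
$$V_h^*(z)=\frac\Delta\gamma\,(v_b(z)+2)\qquad(h\le T).$$
The gaps before stage $T$ are $\Delta/\gamma$ times those of the game, and all other gaps vanish. So Assumption 3.2 holds.

**The features.** Let $P^0$ be the kernel used before stage $T$, with all bonus payoffs set to zero. By Lemma E.2, there are unit vectors $u_a\in\mathbb R^{d-2|\mathcal S|}$, $a\in\mathcal B$, with pairwise inner products at most $\sqrt{8p/d}$ in absolute value. Define
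$$\phi(s,a)=\frac1{\sqrt3}\Big(e_s,\ P^0(\cdot|s,a),\ u_a\mathbf 1[(s,a)\text{ has a bonus exit}]\Big).$$
This map does not depend on $b$. The rewards, and the kernels at stages $h\ge T$, are exactly linear in its first block.

For $h<T$, the kernel is $P^0$ plus $2q\omega\,\mathbf 1[a=b](\delta_\top-\delta_\bot)$ at bonus pairs. Replacing $\mathbf 1[a=b]$ by $\langle u_a,u_b\rangle$ makes it linear. The error is at most
$$4q\omega\sqrt{8p/d}\le\frac{8q\Delta}{\gamma H}\sqrt{8p/d}\le\zeta.$$
For $\|V\|_\infty\le1$, we have $\|\int V\,d\mu_h\|^2\le3(|\mathcal S|+1)\le d$ at every stage. So Assumption 3.1 holds.

**The regret.** Run the learner for $K=\lfloor N/(4H)\rfloor$ episodes in a reference MDP that uses $P^0$ and has payoff zero at stage $T$. It plays at most $N/4$ actions, so some $b$ is played with probability at most $1/4$. It occupies a game state at stage $T$ with probability at most
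$$K(1-q)^{T-1}\le Ke^{-p}\le\frac1{4H}.$$
Unless one of these events occurs, this run can be coupled to coincide with the run on instance $b$. So on that instance, with probability more than $1/2$, each of the first $K$ episodes begins with a suboptimal action. Hence $\mathfrak R\ge K\Delta\ge\Delta e^p/(8H)$. ∎

### D.3 Proof of part (b)

Let $k=\lceil\log_2p\rceil$, and let $\mathbb F$ be a finite field with $kH\le|\mathbb F|\le2kH$. Let $\mathcal B$ be any $N$ multilinear polynomials on $\mathbb F^k$; there are $|\mathbb F|^{2^k}\ge e^p$ to choose from. By the Schwartz–Zippel lemma, two distinct ones agree on at most a fraction $k/|\mathbb F|\le1/4$ of the points.

A *line* is a map $\ell(t)=y+ty'$ with $y,y'\in\mathbb F^k$. For a univariate polynomial $g$ of degree at most $k$, define
$$f_{\ell,g}(a)=\mathbf 1[g\ne a\circ\ell]\cdot\Pr_{t\in\mathbb F}\big[g(t)=a(\ell(t))\big]\le\frac k{|\mathbb F|}.$$
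Put $\nu=2(1-2q)/q$. Then $0\le\nu f_{\ell,g}\le2/(3p)\le1/4$.

The game has two kinds of states.

**Point states** are pairs $(y,m)\in\mathbb F^k\times\mathbb F$, read as the claim "$b(y)=m$". Quit, and every $a$ with $a(y)\ne m$, exit with payoff 0. Any other $a$ draws a uniform $y'$, sets $\ell(t)=y+ty'$, and then:

- with probability $1-2q$, moves to $(\ell(t),a(\ell(t)))$ for a uniform $t$;
- with probability $q$, moves to the line state $(\ell,a\circ\ell)$;
- with probability $q$, takes the bonus exit.

**Line states** are pairs $(\ell,g)$. Quit exits with payoff $-1$. An action $a\in\mathcal B$ moves with probability $1/2$ to $(y,a(y))$ for a uniform $y$. Otherwise it exits with payoff $-1-\nu f_{\ell,g}(a)$.

We claim that the Bellman equation is solved by
$$v_b(y,m)=\mathbf 1[b(y)=m],\qquad v_b(\ell,g)=-\frac\nu2f_{\ell,g}(b).$$

At a line state, the action $a$ has value
$$\tfrac12\Pr_y[a(y)=b(y)]-\tfrac12-\tfrac\nu2f_{\ell,g}(a).$$
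For $a=b$ this equals $v_b(\ell,g)\ge-1/8$. Every other action, including quit, has value at most $-3/8$. Take any line state as $z_0$.

At a point state, consider an action with $a(y)=m$. Since $q\nu/2=1-2q$, its value is
$$\begin{aligned}&(1-2q)\,\mathbb E_\ell\Big[\Pr_t[a(\ell(t))=b(\ell(t))]-f_{\ell,a\circ\ell}(b)\Big]+2q\mathbf 1[a=b]\\&\qquad=(1-2q)\Pr_\ell[a\circ\ell=b\circ\ell]+2q\mathbf 1[a=b].\end{aligned}$$

If the claim is false, the two restrictions differ at $t=0$. Every action then has value exactly 0.

If the claim is true, the action $b$ has value 1. Every other action has value at most $1/4$, because $\ell(1)$ is uniform on $\mathbb F^k$.

The game therefore has margin $\gamma=1/4$. It remains to check the hypotheses of Lemma D.1. We have $\gamma H\ge8$. Since $k\le\log_2H$ and $|\mathbb F|\le H^2$,
$$6(|\mathcal Z|+2)=6\big(|\mathbb F|^{k+1}+|\mathbb F|^{3k+1}+2\big)\le|\mathbb F|^{3k+2}\le H^{7\log_2H}\le d.$$
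The last hypothesis reads $96\sqrt8\,p^{3/2}\le\eta H\sqrt d$. It holds because $p\le(dH^2\eta^2)^{1/3}/50$. ∎

### D.4 Proof of part (c)

Let $\vartheta=\sqrt q\le1/8$, and let $\mathbb F$ be a field with $H/4\le|\mathbb F|\le H/2$. Let $\mathcal B$ consist of $N$ univariate polynomials of degree at most $p$. Two distinct ones agree on at most a fraction $p/|\mathbb F|\le\vartheta/4$ of the points.

A *claim* is a pair $z=(y,m)\in\mathbb F^2$. An action $a\in\mathcal B$ *satisfies* it if $a(y)=m$, and it is *true* if $b$ satisfies it. A *random claim of $a$* is $(y,a(y))$ for a uniform $y$. The states are $z_0$, the claims and the pairs of claims. The rules are:

- At $z_0$, an action $a\in\mathcal B$ moves to a random claim of $a$ with probability $1/2$. Otherwise it exits with payoff 0.
- At a claim $z$, an action $a$ satisfying $z$ takes the bonus exit with probability $q$. With probability $\vartheta$, it moves to $(z,z')$ for a random claim $z'$ of $a$. Otherwise it stays at $z$.
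- At a pair, an action $a$ satisfying both claims exits with payoff $-1$ with probability $\vartheta/2\ge q$. Otherwise it moves to a random claim of $a$.
- All other actions, including quit, exit with payoff 0.

Set $v_b(z_0)=1/2$, $v_b(z)=\mathbf 1[z\text{ is true}]$ and $v_b(z,z')=(1-\vartheta)\mathbf 1[z,z'\text{ are true}]$. The resulting action values are:

| State | Value of $b$ | Other actions |
|---|---|---|
| $z_0$ | $1/2$ | at most $\vartheta/8$ |
| true claim | $2q+\vartheta(1-\vartheta)+(1-q-\vartheta)=1$ | at most $1-3\vartheta/4$ |
| false claim | $0$ | $0$ |
| pair of true claims | $1-\vartheta$ | at most $0$ |
| any other pair | $0$ | $0$, or at most $-\vartheta/4$ |

So $v_b$ solves the Bellman equation with margin $\gamma=\vartheta/4$.

We have $6(|\mathcal Z|+2)\le12|\mathbb F|^4\le H^4\le d$. Also $\gamma H=\sqrt{3pH}/4\ge8$, because $p>5$ and $H\ge200p$. The last hypothesis of Lemma D.1 reads $32\sqrt{24}\,p\le\eta\sqrt{dH}$, which holds by the choice of $p$. ∎

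## Appendix E. Auxiliary Lemmas

**Lemma E.1.**

(a) Let $\xi_i$ be martingale differences with $|\xi_i|\le B$, and let $\omega_i\in\{-1,0,1\}$ be predictable. With probability at least $1-2e^{-\zeta^2n/(2B^2)}$, every $k$ with $\sum_{i\le k}|\omega_i|\ge n$ satisfies $|\sum_{i\le k}\omega_i\xi_i|\le\zeta\sum_{i\le k}|\omega_i|$.

(b) Let $Z_i\in[0,1]$ be adapted, with conditional means $z_i$. With probability at least $1-\delta$, every $k$ satisfies $\sum_{i\le k}z_i\le2\sum_{i\le k}Z_i+2\log(1/\delta)$.

*Proof.* The processes
$$\exp\Big(\frac{\zeta}{B^2}\sum_{i\le k}\big(\pm\omega_i\xi_i-\tfrac\zeta2|\omega_i|\big)\Big)\qquad\text{and}\qquad\exp\Big(\sum_{i\le k}\big(\tfrac12z_i-Z_i\big)\Big)$$
are supermartingales. The first claim is Hoeffding's lemma, and the second follows from $e^{-Z}\le1-Z/2$ on $[0,1]$. Apply Ville's maximal inequality. ∎

**Lemma E.2.** If $N\le e^{d'\rho^2/4}$, then $\mathbb R^{d'}$ contains $N$ unit vectors whose pairwise inner products are at most $\rho$ in absolute value.

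*Proof.* Draw the vectors independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality, the failure probability is at most $\binom N2\cdot2e^{-d'\rho^2/2}<1$. ∎
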